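# No Countable Tower of Limits Computes the Fixed Points of All Quasi-Nonexpansive Nonself-Mappings in $L^p[0,1]$, $1<p<\infty$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $X$ be a separable, uniformly convex and uniformly smooth Banach space, let $K\subset X$ be nonempty, closed and convex, and let $C$ be the set of $K$-valued functions in $E=L^p([0,1];X)$, $1<p<\infty$. We ask how many nested limits of deterministic procedures, each using finitely many evaluations, are needed to find a fixed point of every closed quasi-nonexpansive mapping $T:C\to E$. If $K$ is a nonexpansive retract of $X$, one limit gives a fixed point and two give the minimum-norm fixed point. Otherwise no tower of limits of any countable ordinal height succeeds, even if weak limits are allowed, $T$ is Lipschitz and the fixed point is unique. For $p\ne2$ the same failure occurs on every closed half-space of $L^p[0,1]$. It also occurs on a certain bounded convex subset, for mappings whose powers formed with the generalized projection are all quasi-nonexpansive. In contrast, each Borel family of continuous quasi-nonexpansive mappings on these domains admits a tower of some countable height.

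**Keywords**—Quasi-nonexpansive nonself-mapping, minimum-norm fixed point, nonexpansive retract, generalized projection, tower of algorithms.

## I. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $F(T)$ denote the fixed point set of $T:C\to E$. We call $T$ *closed* if its graph is closed, and *quasi-nonexpansive* if $F(T)\neq\emptyset$ and

$$\|Tx-q\|\le\|x-q\|\qquad(x\in C,\ q\in F(T)).\tag{1}$$

Since $Tx$ may leave $C$, iterating $T$ requires a retraction $P$ of $E$ onto $C$. Following Chidume et al. [2], put $T^{[n]}=T(PT)^{n-1}$. Adapting the definition of Pathak et al. [3], call $T$ *σ-asymptotically quasi-nonexpansive in norm* if $F(T)\ne\emptyset$ and

$$\|T^{[n]}x-q\|\le(1+k_n)\|x-q\|+c_n\qquad(x\in C,\ q\in F(T),\ n\ge1),\tag{2}$$

where $k_n,c_n\ge0$, $k_n\to0$ and $\sum c_n<\infty$. When $P$ is nonexpansive, (1) implies (2) with $k_n=c_n=0$. Convergence theorems for nonself-mappings commonly assume that such a $P$ exists, that is, that $C$ is a *nonexpansive retract* [2], [4]. This is automatic in Hilbert spaces and restrictive elsewhere.

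Sombat et al. [1] sought minimum-norm fixed points without this assumption. They allow any closed convex $C$, require closedness in place of demiclosedness, and take for $P$ the generalized projection $\Pi_C$ of Alber [5]. However, they also replace the distances in (2) by Alber's functional $\phi$, which changes the class of mappings. This raises a question about the norm class: can the generalized projection, or any other device, replace the nonexpansive retraction?

To cover all devices at once, we use the towers of algorithms of Hansen [6], with transfinite heights allowed.

**Definition 1.** Let $\mathcal T$ be a class of mappings $C\to E$, or of $N$-tuples of such mappings.

A function $\Gamma:\mathcal T\to E$ has *height $0$* if it is the output of a deterministic procedure which stops after finitely many evaluations of the input. Each evaluation point, the decision to stop and the output may depend on the earlier answers in any way. No computability or measurability is required.

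For a countable ordinal $\alpha\ge1$, the function $\Gamma$ has *height at most $\alpha$* if it is the pointwise norm limit of a sequence of functions of heights less than $\alpha$. *Weak height* is defined in the same way with weak limits.

The limit of a strongly convergent iteration with finitely many evaluations per step has height at most one. This is so whatever projections, duality mappings or memory it uses. A convergent scheme whose steps are themselves limits of such iterations has height at most two.

We answer the question completely for domains given by a pointwise constraint $x(t)\in K$ in $L^p([0,1];X)$, with $X$ separable, uniformly convex and uniformly smooth. For closed quasi-nonexpansive mappings, either $K$ is a nonexpansive retract and one limit finds a fixed point, or no countable height does. We also show that the generalized projection does not remove the obstruction in $L^p[0,1]$, $p\neq2$.

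The closest positive results are the projection methods for closed quasi-nonexpansive mappings in Hilbert spaces [7] and for closed quasi-$\phi$-nonexpansive mappings in Banach spaces [8]. In both, an evaluation confines the fixed points to a half-space. The corresponding sets for (1) need not be convex; see Haslebacher et al. [9] for $\ell_p^d$. On the negative side, Neumann [10] showed that finding a fixed point of a nonexpansive self-mapping of the Hilbert ball is computationally equivalent to taking one limit. Diakonikolas et al. [11] give finite lower bounds on the number of evaluations for self-mappings in $\ell_p^d$. Those results concern problems that one limit solves.

Our construction combines three known ideas: the minimal points of Beauzamy and Maurey [12], [13], the oscillating sequences in $L^p$ of Opial [14], and the coding of Borel sets by trees with a unique branch [15], [16].

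## II. Some Lemmas

Fix $1<p<\infty$. In a smooth space with normalized duality mapping $J$, put $j(x)=\|x\|^{p-2}Jx$ and $j(0)=0$. This is the derivative of $\|x\|^p/p$.

In Lemmas 1 and 2, $Y$ is a uniformly convex and uniformly smooth Banach space. On bounded subsets of $Y$, the function $\|\cdot\|^p$ is uniformly convex [17] and $j$ is uniformly continuous. This gives the following standard fact.

**Lemma 1.** *Let $f$ be a finite convex combination of functions $x\mapsto\lim_{\mathcal U}\|x-q_i\|^p$, where each $(q_i)$ is a bounded family in $Y$ and $\mathcal U$ is an ultrafilter on its index set. Then $f$ has a unique minimizer, and every minimizing sequence converges to it in norm. Moreover, $f$ may be differentiated under the limits.*

For a finitely supported probability $m$ on $Y$, let the *centre* $\operatorname{cen}(m)$ be the minimizer of $\sum_v m(v)\|x-v\|^p$. It is the unique solution $x$ of

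$$\sum_v m(v)\,j(x-v)=0.\tag{3}$$

By Lemma 1, $\operatorname{cen}$ is continuous on the probabilities carried by a fixed finite set.

The next lemma goes back to Beauzamy [13] and Bruck [18]. A proof is included in Appendix A.

**Lemma 2.** *For a nonempty closed convex set $K\subset Y$, the following are equivalent:*

(i) *$K$ is a nonexpansive retract of $Y$;*

(ii) *$\operatorname{cen}(m)\in K$ for every finitely supported probability $m$ on $K$;*

(iii) *for each $u\in Y$ there is $Qu\in K$ with $\langle u-Qu,j(v-Qu)\rangle\le0$ for all $v\in K$.*

*In that case $Q$ is a nonexpansive retraction onto $K$.*

We write $\mathbb N=\{0,1,\dots\}$ and use the following classical results.

**Lemma 3.** [16, 13.7, 14.12, 18.18, 22.4, 24.1, 24.3]

(i) *Every Borel subset of a Polish space is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.*

(ii) *For each countable ordinal $\xi\geq1$, some Borel subset of $2^{\mathbb N}$ is not $\mathbf\Pi^0_\xi$.*

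(iii) *A real function on $2^{\mathbb N}$ whose preimages of open sets are $F_\sigma$ has Baire class $1$. The level sets of a function of Baire class $\xi$ are $\mathbf\Pi^0_{\xi+1}$.*

(iv) *A Borel subset of a product of two Polish spaces with compact vertical sections has a Borel projection on the first factor. A mapping between standard Borel spaces with Borel graph is Borel.*

Let $\mathrm{Seq}$ be the set of finite sequences in $\mathbb N$, and let $|s|$ be the length of $s$. A *tree* is a nonempty subset of $\mathrm{Seq}$ closed under initial segments. The trees form a compact subset $\mathrm{Tr}$ of $2^{\mathrm{Seq}}$. A *branch* of $\tau$ is a sequence $b\in\mathbb N^{\mathbb N}$ whose initial segments $b|n$ all lie in $\tau$. Let $\mathrm{UB}$ be the set of trees $\tau$ with exactly one branch $b_\tau$.

**Definition 2.** A class of mappings $C\to E$, each with exactly one fixed point, has *unbounded height* if the following holds. For every countable ordinal $\alpha$, it contains a subfamily, compact for uniform convergence on $C$, on which the fixed point is not a function of weak height at most $\alpha$.

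On any larger class, no selection of fixed points can then have countable weak height.

**Lemma 4.** *Let $E$ be separable, and let $T_\tau:C\to E$, $\tau\in\mathrm{Tr}$, satisfy the following conditions:*

(i) *$\tau\mapsto T_\tau$ is continuous for uniform convergence;*

(ii) *$\{T_\tau x:\tau\in\mathrm{Tr}\}$ is countable for each $x\in C$;*

(iii) *there is a closed affine subspace $Z\subset E$ such that, for $\tau\in\mathrm{UB}$, the mapping $T_\tau$ has exactly one fixed point, and this point lies in $Z$ if and only if $b_\tau(0)=1$.*

*Then $\{T_\tau:\tau\in\mathrm{UB}\}$ has unbounded height.*

Lemma 4 is also proved in Appendix A.

## III. Convergence and Nonconvergence Theorems

We begin with the main result. The space $L^p([0,1];X)$ inherits separability, uniform convexity and uniform smoothness from $X$; see [19] and use duality.

**Theorem 1.** *Let $X$ be a separable, uniformly convex and uniformly smooth Banach space. Let $K\subset X$ be a nonempty closed convex set which is not a nonexpansive retract of $X$. Put*

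$$E=L^p([0,1];X),\qquad C=\{x\in E:x(t)\in K\text{ a.e.}\}.\tag{4}$$

*Then, for every $\eta>0$, the class of $(1+\eta)$-Lipschitz quasi-nonexpansive mappings $C\to E$ with exactly one fixed point has unbounded height.*

For retracts we have a positive result, which covers finite families satisfying (2).

**Theorem 2.** *Let $E$ be a separable, uniformly convex and uniformly smooth Banach space, and let $C$ be a closed convex nonexpansive retract of $E$. Fix a continuous retraction $P$ onto $C$ and nonnegative null sequences $(k_n)$, $(c_n)$. Consider all $N$-tuples of closed mappings $T_i:C\to E$ which satisfy (2) with these data and have $\mathcal F=\bigcap_iF(T_i)\ne\emptyset$.*

*On this class, some selection of a point of $\mathcal F$ has height at most one, and the minimum-norm point of $\mathcal F$ has height at most two.*

The method uses the given constants, and its auxiliary minimizations are not meant to be numerically cheap. Together, the two theorems give a dichotomy.

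**Corollary 1.** *Let $X$ be as in Theorem 1, let $K\subset X$ be any nonempty closed convex set, and define $E$ and $C$ by (4). On the class of closed quasi-nonexpansive mappings $C\to E$, the following are equivalent:*

(i) *$K$ is a nonexpansive retract of $X$;*

(ii) *some selection of fixed points has height at most one;*

(iii) *the minimum-norm fixed point has height at most two;*

(iv) *some selection of fixed points has countable weak height.*

*Proof.* A nonexpansive retraction onto $K$, applied pointwise, gives a nonexpansive retraction $P$ onto $C$. Thus (i) implies (ii) and (iii), by Theorem 2 with $k_n=c_n=0$. Each of these implies (iv), and (iv) implies (i) by Theorem 1. ∎

The obstruction also appears in scalar $L^p$.

**Theorem 3.** *Let $E=L^p[0,1]$ with $1<p<\infty$ and $p\ne2$.*

(a) *The conclusion of Theorem 1 holds for every closed half-space and every closed hyperplane $C$ of $E$.*

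(b) *There are a bounded closed convex set $C\subset E$ and a class of unbounded height consisting of Lipschitz quasi-nonexpansive mappings $T:C\to E$ with*

$$T(\Pi_CT)^{n-1}=T\qquad(n\ge1).$$

*In particular, these mappings satisfy (2) with $P=\Pi_C$ and $k_n=c_n=0$.*

Thus the norm version of the problem of [1] cannot be solved by any tower of countable height, even for one mapping with known constants.

The family in Definition 2 depends on $\alpha$, and the last theorem shows that it must. Fix a dense sequence $(d_l)$ in $C$. Call a class of $N$-tuples of continuous mappings *Borel* if the arrays $(T_id_l)_{i,l}$ form a Borel subset of $(E^N)^{\mathbb N}$. Every class that is compact for uniform convergence is Borel.

**Theorem 4.** *Let $E$ be separable, reflexive and strictly convex. Let $\mathcal T$ be a Borel class of $N$-tuples of continuous mappings $C\to E$ whose common fixed point sets are nonempty and convex. Then the minimum-norm common fixed point has countable height on $\mathcal T$.*

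The convexity assumption holds for quasi-nonexpansive mappings, by strict convexity of $E$.

## IV. Applications

We first consider a pointwise bound on the norm.

**Corollary 2.** *Let $X$ be as in Theorem 1, with $\dim X\ge3$. Let $E=L^p([0,1];X)$ and $C=\{x\in E:\|x(t)\|\le1\text{ a.e.}\}$. The closed quasi-nonexpansive mappings $C\to E$ admit a selection of fixed points of countable weak height if and only if $X$ is a Hilbert space.*

*Proof.* By Bruck [20], the unit ball of a smooth Banach space of dimension at least three is a nonexpansive retract exactly when the space is a Hilbert space. Apply Corollary 1. ∎

A constraint on total mass has the same effect.

**Corollary 3.** *For $1<p<\infty$ and $p\ne2$, the conclusion of Theorem 1 holds for $E=L^p[0,1]$ and the set of probability densities $C=\{x\in E:x\ge0,\ \int x=1\}$.*

This is proved in Appendix D.

## V. Numerical Example

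Theorem 3 rests on a three-dimensional effect. In $\ell_p^3$, the centre of the uniform probability on $e_1,e_2,e_3$ is $(a,a,a)$, where $a=1/(1+2^{1/(p-1)})$. Table I compares it with the barycentre $(\frac13,\frac13,\frac13)$.

TABLE I
CENTRE AND BARYCENTRE OF THREE UNIT VECTORS

| $p$ | $3a$ | Distance from centre to $e_i$ | Distance from barycentre to $e_i$ |
|---|---|---|---|
| 1.5 | 0.6000 | 0.9283 | 0.9522 |
| 2 | 1.0000 | 0.8165 | 0.8165 |
| 3 | 1.2426 | 0.7001 | 0.7181 |
| 4 | 1.3275 | 0.6452 | 0.6866 |

For $p\ne2$, a nonself-mapping can move the barycentre out of the plane $x_1+x_2+x_3=1$ while bringing it closer to all three vertices. Such an answer does not reveal which vertex is fixed. The proof repeats this effect at every level of a tree.

## VI. Conclusion

For closed quasi-nonexpansive mappings on the domains (4), the nonexpansive retract assumption is exactly what makes fixed points obtainable by countably many nested limits. Our examples are Lipschitz with constants arbitrarily close to one. We make no corresponding claim for nonexpansive mappings or for the class defined through $\phi$.

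## Appendix A
## Proofs of Lemmas 2 and 4

**Proof of Lemma 2.** If $R$ is a nonexpansive retraction onto $K$, then $R\operatorname{cen}(m)$ is also a minimizer. So (i) implies (ii).

Assume (iii). Taking $v=u$ gives $Qu=u$ on $K$. Adding the inequalities for $u$ and $w$ gives $\|Qu-Qw\|^p\le\langle u-w,j(Qu-Qw)\rangle$. Hence $Q$ is nonexpansive, and (i) holds.

Now assume (ii), and fix $u\in Y$ and a nonempty finite set $A\subset K$. For probabilities $m$ on $A$, put

$$a_v(m)=\langle u-\operatorname{cen}(m),j(v-\operatorname{cen}(m))\rangle .$$

By (3), $\sum_vm(v)a_v(m)=0$. Brouwer's theorem gives a fixed point $m$ of the mapping $m\mapsto(m+a^+)/(1+\sum_va_v^+)$. At this point $a_v^+=m(v)\sum_wa_w^+$, and therefore $\sum_v(a_v^+)^2=\sum_va_v^+a_v=0$. Thus $z_A=\operatorname{cen}(m)\in K$ satisfies $\langle u-z_A,j(v-z_A)\rangle\le0$ for $v\in A$. Equivalently,

$$\|v-z_A\|^p\le\langle v-u,j(v-z_A)\rangle\qquad(v\in A).\tag{5}$$

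In particular, $\|z_A-v\|\le\|u-v\|$ for $v\in A$.

Restrict to sets $A$ containing one chosen point of $K$, so that $(z_A)$ is bounded. Take an ultrafilter $\mathcal U$ containing $\{A:v\in A\}$ for every $v\in K$. The weak limit $Ru$ of $(z_A)$ lies in $K$ and satisfies $\|Ru-v\|\le\|u-v\|$ for all $v\in K$. Such a point exists for every $u\in Y$.

Let $z$ minimize $f=\lim_{\mathcal U}\|\cdot-z_A\|^p$. Since $f(Rz)\le f(z)$, we have $z=Rz\in K$. Taking $v=z$ in (5) and using $f'(z)=0$ gives $\lim_{\mathcal U}\|z-z_A\|=0$. Passing to the limit in (5) yields (iii) with $Qu=z$. ∎

**Proof of Lemma 4.** Given $\alpha$, choose a Borel set $B\subset2^{\mathbb N}$ which is not $\mathbf\Pi^0_{1+\alpha+1}$. By Lemma 3(i), there are closed sets $H_0,H_1\subset\mathbb N^{\mathbb N}$ and continuous bijections $f_0:H_0\to2^{\mathbb N}\setminus B$ and $f_1:H_1\to B$. The set

$$H=\{(f_i(a),\,i^\frown a):i\in\{0,1\},\ a\in H_i\}$$

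is closed in $2^{\mathbb N}\times\mathbb N^{\mathbb N}$. Its section at $z$ is a single sequence, whose first entry is $1$ exactly when $z\in B$.

Let $\tau(z)$ consist of all $b|n$ such that $(z',b)\in H$ for some $z'$ with $z'|n=z|n$. This is a tree depending continuously on $z$. Since $H$ is closed, its branches form the section of $H$ at $z$. Hence $\tau(z)\in\mathrm{UB}$, and the family $\{T_{\tau(z)}:z\in2^{\mathbb N}\}$ is compact by (i).

Consider a procedure of height $0$ on this family. Each evaluation point is determined by the earlier answers and has countably many possible answers, by (ii). So there are only countably many complete records of evaluations and answers. By (i), the set of $z$ producing a given record is closed. The output is therefore constant on each of countably many closed sets covering $2^{\mathbb N}$.

It follows that $z\mapsto\langle\Gamma(T_{\tau(z)}),x^*\rangle$ has Baire class $1$ when $\Gamma$ has height $0$ and $x^*\in E^*$. By transfinite induction, it has Baire class at most $1+\alpha$ when $\Gamma$ has weak height at most $\alpha$.

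Since $E$ is separable, $Z$ is a countable intersection of closed hyperplanes. For such a $\Gamma$, the set $\{z:\Gamma(T_{\tau(z)})\in Z\}$ is thus $\mathbf\Pi^0_{1+\alpha+1}$. If $\Gamma$ were the fixed point, this set would be $B$, a contradiction. ∎

## Appendix B
## Proof of Theorem 1

In Steps 1 and 2, $\nu$ is any probability on $X$ with finite support $A$ of at least two points. The set $K$ enters only in Step 3.

**Step 1. Flows and their centres.** Let

$$\Lambda=\Big\{\lambda\in[0,1]^{\mathrm{Seq}}:\lambda_\emptyset=1,\ \sum_{a\in\mathbb N}\lambda_{s^\frown a}\le\lambda_s\text{ for all }s\Big\}.$$

Let $\Lambda_\tau$ consist of the $\lambda\in\Lambda$ vanishing outside $\tau$. These sets are nonempty, convex and compact in the product topology. The *loss* at level $n\geq1$ is

$$\ell_n(\lambda)=1-\sum_{|s|=n}\lambda_s\ge0.$$

Write $\lambda^b$ for the indicator of the initial segments of $b\in\mathbb N^{\mathbb N}$.

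If all losses of $\lambda\in\Lambda_\tau$ vanish, then all the inequalities defining $\Lambda$ are equalities. Every node of positive mass then has a child of positive mass, so it lies on a branch of $\tau$. Consequently,

$$\tau\in\mathrm{UB},\quad\lambda\in\Lambda_\tau,\quad\ell_n(\lambda)=0\text{ for all }n\quad\Longrightarrow\quad\lambda=\lambda^{b_\tau}.\tag{6}$$

Partition $[0,1]$, up to a null set, into intervals $I_1,I_2,\dots$ of positive length. On $I_n$ with normalized measure, choose independent random variables $\chi_s:I_n\to A$, $|s|=n$, each with law $\nu$. For $t\in I_n$, define

$$m_\lambda(t)=\sum_{|s|=n}\lambda_s\delta_{\chi_s(t)}+\ell_n(\lambda)\nu,\qquad x_\lambda(t)=\operatorname{cen}(m_\lambda(t)),\qquad q_b(t)=\chi_{b|n}(t).$$

These functions are bounded and measurable, and $x_{\lambda^b}=q_b$. Distinct $\chi_s$ on $I_1$ are not equal almost everywhere. Hence

$$q_b\in Z:=\{x\in E:x=\chi_{(1)}\text{ a.e. on }I_1\}\iff b(0)=1.\tag{7}$$

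For $x\in E$, define $G(x,\lambda)\in E^*$ by

$$G(x,\lambda)(t)=\sum_{v\in A}m_\lambda(t)(v)\,j(x(t)-v).$$

The mapping $j$ of $E$ acts pointwise, so $G(x,\lambda^b)=j(x-q_b)$. By (3), $G(x,\lambda)=0$ exactly when $x=x_\lambda$. Also,

$$\|G(x,\lambda)-G(y,\lambda)\|\le\sum_{v\in A}\|j(x-v)-j(y-v)\|,$$

so $G$ is continuous in $x$, uniformly in $\lambda$.

For fixed $x$, the mapping $G(x,\cdot)$ is bounded, affine and weak* continuous. To check continuity, let $g\in L^1(I_n)$ and $v\in A$. Then

$$\int_{I_n}g\,m_\lambda(\cdot)(v)=\nu(v)\int_{I_n}g+\sum_{|s|=n}\lambda_s\int_{I_n}g\,\big(1_{\{\chi_s=v\}}-\nu(v)\big).$$

The functions in parentheses are uniformly bounded and pairwise orthogonal, so the last integrals form a null family. Since $\sum_{|s|=n}\lambda_s\le1$, the expression is continuous in $\lambda$. Dominated convergence handles the sum over $n$.

**Step 2. A vector field vanishing exactly at the centres.** Put $\rho=\min\{p,2\}$.

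**Lemma 5.** *For all $\eta,M>0$ there are mappings $V_\tau:E\to L^\infty([0,1];X)$, $\tau\in\mathrm{Tr}$, with the following properties.*

(V1) *$\|V_\tau x\|_\infty\le\eta$ and $\|V_\tau x-V_\tau y\|_\infty\le\eta\|x-y\|$.*

(V2) *$\tau\mapsto V_\tau$ is continuous for uniform convergence, and $\{V_\tau x:\tau\in\mathrm{Tr}\}$ is countable for each $x$.*

(V3) *$V_\tau x=0$ if and only if $x=x_\lambda$ for some $\lambda\in\Lambda_\tau$.*

(V4) *For each branch $b$ of $\tau$ and each $x\in E$,*

$$\|x+V_\tau x-q_b\|\le\|x-q_b\|,\qquad\langle V_\tau x,j(x-q_b)\rangle\le-M\|V_\tau x\|_\infty^\rho.$$

*Proof.* Fix a countable dense set $\mathcal D\subset E$. Fix also a countable set $\mathcal H$ of simple functions with $\|h\|_\infty\le1$ whose positive multiples are dense in $E$.

A *move* is a tuple $(y,h,r,\delta,D)$, with $y\in\mathcal D$, $h\in\mathcal H$, rational $r,\delta\in(0,1)$ and finite $D\subset\mathrm{Seq}$, such that

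$$\langle h,G(x,\lambda)\rangle\le-\delta\quad\text{whenever }\|x-y\|<2r,\ \lambda\in\Lambda,\ \lambda|_D=0.\tag{8}$$

Enumerate the moves as $(y_i,h_i,r_i,\delta_i,D_i)$, $i\ge1$. Call $i$ *active* for $\tau$ if $D_i\cap\tau=\emptyset$, and let $a_i(\tau)$ be the indicator of this condition. Put

$$\theta_i(x)=(r_i-\|x-y_i\|)^+,\qquad\beta_i(\tau,x)=a_i(\tau)\Big(\theta_i(x)-i\sum_{l<i}a_l(\tau)\theta_l(x)\Big)^+,$$

$$\varepsilon_i=\min\{\eta/i^2,\ r_i,\ (\delta_i/M)^{1/(\rho-1)}\},\qquad V_\tau x=\sum_{i\ge1}2^{-i}\varepsilon_i\beta_i(\tau,x)h_i.$$

Each $\beta_i$ takes values in $[0,1]$ and is $i^2$-Lipschitz in $x$. This gives (V1).

Each term depends on finitely many coordinates of $\tau$, and the series converges uniformly. This gives the continuity in (V2). If some active $l$ has $\theta_l(x)>0$, then $\beta_i(\tau,x)=0$ for $i>\max\{l,1/\theta_l(x)\}$. Otherwise all terms vanish. For fixed $x$, the value $V_\tau x$ is therefore a finite sum specified by a finite string $a_1(\tau),\dots,a_n(\tau)$. There are countably many such strings, which proves (V2).

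For $\lambda\in\Lambda_\tau$, inequality (8) and Jensen's inequality give

$$\langle V_\tau x,G(x,\lambda)\rangle\le-\sum_i2^{-i}\varepsilon_i\beta_i\delta_i\le-M\sum_i2^{-i}(\varepsilon_i\beta_i)^\rho\le-M\|V_\tau x\|_\infty^\rho.\tag{9}$$

This proves the second inequality of (V4), and shows that $V_\tau x_\lambda=0$.

Conversely, suppose that $x\ne x_\lambda$ for all $\lambda\in\Lambda_\tau$. The weak* compact convex set $G(x,\Lambda_\tau)$ then misses $0$. By separation and density, there are $h\in\mathcal H$ and a rational $\delta\in(0,1)$ with $\langle h,G(x,\lambda)\rangle<-2\delta$ on $\Lambda_\tau$. Compactness of $\Lambda$ gives a finite set $D$, disjoint from $\tau$, such that the same inequality holds whenever $\lambda|_D=0$.

By continuity in $x$, uniformly in $\lambda$, the bound $-\delta$ holds for these $\lambda$ on a ball of radius $3r$ about $x$, with $r\in(0,1)$ rational. Choose $y\in\mathcal D$ with $\|x-y\|<r$. We obtain an active move $l$ with $\theta_l(x)>0$. The least such $l$ has $\beta_l>0$, so $V_\tau x\ne0$ by the first inequality of (9). This proves (V3).

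Finally, let $b$ be a branch of $\tau$. If $\beta_i(\tau,x)>0$, the segment from $x$ to $x+\varepsilon_ih_i$ lies in the open ball of radius $2r_i$ about $y_i$. By (8) with $\lambda=\lambda^b$, the distance to $q_b$ decreases along this segment. Since

$$x+V_\tau x=\sum_i2^{-i}(x+\varepsilon_i\beta_ih_i),$$

convexity of the norm gives the first inequality of (V4). ∎

**Step 3. Any loss pushes the centre out of $C$.** By Lemma 2, there is a finitely supported probability $\nu_0$ on $K$ with $\operatorname{cen}(\nu_0)\notin K$. Its support has at least two points. Let $v_0$ minimize

$$f_0(x)=\sum_v\nu_0(v)\|x-v\|^p$$

over $K$. Then $f_0'(v_0)\ne0$.

For $0<a\le1$, the point $v_0$ also minimizes $(1-a)\|x-v_0\|^p+af_0(x)$ over $K$. The derivative of this function at $v_0$ is $af_0'(v_0)\ne0$, so its global minimum is not attained in $K$. That is,

$$\operatorname{cen}\big((1-a)\delta_{v_0}+a\nu_0\big)\notin K\qquad(0<a\le1).\tag{10}$$

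Apply Steps 1 and 2 with $\nu=\frac12(\delta_{v_0}+\nu_0)$. Then $q_b\in C$ for every $b$.

Suppose that $\ell=\ell_n(\lambda)>0$ for some $n$, and put $m^*=(1-\ell)\delta_{v_0}+\ell\nu$. By (10) with $a=\ell/2$ and continuity, there is $\gamma>0$ such that $\operatorname{cen}(m)\notin K$ for all probabilities $m$ on $A$ with $\|m-m^*\|_1<\gamma$.

Choose finitely many nodes of length $n$ so that the remaining ones have total $\lambda$-mass less than $\gamma/2$. By independence, the chosen $\chi_s$ all equal $v_0$ on a set of positive measure. On that set $\|m_\lambda(t)-m^*\|_1<\gamma$. Therefore $x_\lambda\notin C$.

**Step 4. Conclusion.** Define $T_\tau x=x+V_\tau x$ for $x\in C$, and let $\tau\in\mathrm{UB}$. By (V3), Step 3 and (6), $F(T_\tau)=\{q_{b_\tau}\}$. The mapping $T_\tau$ is $(1+\eta)$-Lipschitz by (V1) and quasi-nonexpansive by (V4). In view of (V2) and (7), Lemma 4 applies. ∎

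## Appendix C
## Proof of Theorem 2

Let $R$ be a nonexpansive retraction onto $C$, and let $(d_l)_{l\geq1}$ be dense in $C$. Define

$$C_n=\{q\in C:\|T_i^{[m]}d_l-q\|\le(1+k_m)\|d_l-q\|+c_m\ \text{ for }i\le N,\ l,m\le n\}.$$

These sets decrease and contain $\mathcal F$. Each is determined by finitely many evaluations.

**Step 1.** Let $f$ be a finite convex combination of functions $\lim_{\mathcal U}\|\cdot-q_n\|^p$, with $(q_n)$ bounded, $q_n\in C_n$ and $\mathcal U$ free. We claim that its minimizer $z$ lies in $\mathcal F$.

Since $f(Rz)\le f(z)$, we have $z\in C$. Minkowski's inequality gives

$$f(T_i^{[m]}d_l)^{1/p}\le(1+k_m)f(d_l)^{1/p}+c_m$$

for all $i,l,m$. Choose $d_{l(m)}\to z$. Both $y_m=T_i^{[m]}d_{l(m)}$ and $T_iPy_m=T_i^{[m+1]}d_{l(m)}$ are minimizing sequences for $f$, so both converge to $z$. Since $Py_m\to z$ and $T_i$ is closed, $T_iz=z$. This proves the claim.

Taking constant sequences, we see that $\mathcal F$ contains the centres of its finitely supported probabilities. The centres of the probabilities on two points fill the segment between them, so $\mathcal F$ is convex. It is closed because each $T_i$ is closed. Lemma 2(iii) now supplies a nonexpansive retraction $Q$ onto $\mathcal F$.

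**Step 2.** Fix $u\in E$, put $z=Qu$, and define

$$g_n(x)=\sup_{q\in C_n}\frac{\langle u-x,j(q-x)\rangle}{(1+\|q\|)^p}.$$

This function is finite, and it is nonnegative on $C_n$. We claim that $g_n(z)\to0$.

Otherwise, by monotonicity in $n$, there are $\delta>0$ and $q_n\in C_n$ for which the quotient at $x=z$ is at least $\delta$. The sequence $(q_n)$ is then bounded, and $\langle u-z,j(q_n-z)\rangle\ge\delta$. For $0<a<1$ and a free ultrafilter $\mathcal U$, let $z_a$ minimize

$$(1-a)\|x-z\|^p+a\lim_{\mathcal U}\|x-q_n\|^p.$$

Then $z_a\in\mathcal F$ by Step 1, and comparison with $x=z$ shows that $z_a\to z$ as $a\to0$. Differentiating in the direction $u-z$ gives

$$a\lim_{\mathcal U}\langle u-z,j(q_n-z_a)\rangle=(1-a)\langle u-z,j(z_a-z)\rangle\le0.$$

For small $a$, this contradicts the uniform continuity of $j$ on bounded sets. The claim follows.

**Step 3.** Choose $x_n\in C_n$, by a fixed rule depending only on $u$, $n$ and $C_n$, so that

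$$g_n(x_n)\le\inf_{C_n}g_n+1/n.$$

Then $x_n$ has height $0$ as a function of the mappings. By Step 2, $g_n(x_n)\to0$. So, for every $q\in\mathcal F$,

$$\limsup_n\big(\|q-x_n\|^p+\langle u-q,j(q-x_n)\rangle\big)\le0.\tag{11}$$

In particular, $(x_n)$ is bounded.

We finish with the asymptotic centre argument of Reich [21]. For a free ultrafilter $\mathcal U$, let $w$ minimize $\lim_{\mathcal U}\|\cdot-x_n\|^p$. Then $w\in\mathcal F$ and $\lim_{\mathcal U}\langle u-w,j(w-x_n)\rangle=0$. By (11) with $q=w$, the sequence converges to $w$ along $\mathcal U$.

Now (11) with $q=z$ gives $\|z-w\|^p\le\langle u-z,j(w-z)\rangle\le0$. Since $\mathcal U$ was arbitrary, $x_n\to Qu$. Thus $Qu$ has height at most one.

**Step 4.** Let $w_n$ be the minimum-norm point of $\operatorname{conv}\{Qd_1,\dots,Qd_n\}$. By uniform convexity, it depends continuously on these $n$ points, so it has height at most one. The points $Qd_l$ are dense in $\mathcal F$. Hence $(w_n)$ is a minimizing sequence for the norm on $\mathcal F$, and it converges to the minimum-norm point. ∎

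## Appendix D
## Proofs of Theorem 3 and Corollary 3

Use Steps 1 and 2 of Appendix B with $X=\ell_p^3$ and $\nu$ uniform on $\{e_1,e_2,e_3\}$. Identify $E_0=L^p([0,1];\ell_p^3)$ with $L^p(S)$, where $S=[0,1]\times\{1,2,3\}$ has total measure $3$. Put $L(x)=\int_Sx$. Each $q_b$ takes values in $\{0,1\}$ and satisfies $L(q_b)=1$.

Let $\gamma=1/(p-1)$. Minimizing coordinatewise gives

$$\operatorname{cen}(m)_i=\frac{m_i^\gamma}{m_i^\gamma+\big(\sum_{l\ne i}m_l\big)^\gamma}.$$

If $p>2$, strict subadditivity of $t^\gamma$ shows that this is at least $m_i^\gamma/\sum_lm_l^\gamma$, with strict inequality when all three masses are positive. If $p<2$, the inequalities are reversed. A positive loss at level $n$ makes all three masses positive throughout $I_n$. Therefore

$$(p-2)\big(L(x_\lambda)-1\big)>0\quad\text{if some }\ell_n(\lambda)>0.$$

Together with (V3) and (6), this gives, for $\tau\in\mathrm{UB}$,

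$$\{x:V_\tau x=0,\ (p-2)(L(x)-1)\le0\}=\{q_{b_\tau}\}.\tag{12}$$

**Proof of (a).** Let $C=\{f\le a\}$ or $C=\{f=a\}$, where $f=j(g)$ and $\|g\|=1$. Put $\Sigma=\{g\ne0\}$. Multiplication by $g$ is an isometry of $L^p(\Sigma,|g|^pdt)$ onto $L^p(\Sigma)$, under which $f$ corresponds to integration.

Atomless standard probability spaces are isomorphic. Hence there is a linear isometry $U$ of $E_0$ onto $L^p(\Sigma)$ with $f\circ U=\kappa L$ for some $\kappa>0$. A suitable translate $\iota$ of $\pm U$ maps $E_0$ onto $L^p(\Sigma)$ and satisfies

$$f(\iota w)-a=\operatorname{sgn}(p-2)\,\kappa\,(L(w)-1).$$

For $x\in C$, define

$$T_\tau x=\iota(w+V_\tau w),\qquad w=\iota^{-1}(x1_\Sigma).$$

This mapping is $(1+\eta)$-Lipschitz. For $\tau\in\mathrm{UB}$, its only fixed point in $C$ is $\iota q_{b_\tau}$, by (12). It is quasi-nonexpansive by (V4), since multiplication by $1_\Sigma$ is nonexpansive and fixes that point. Apply Lemma 4 with the subspace $\iota(Z)$. ∎

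**Proof of Corollary 3.** Identify the three pieces of $S$ with three intervals of length $\frac13$, and let $\iota x=3x$. This bijection of $E_0$ onto $L^p[0,1]$ multiplies all distances by one constant. It satisfies $\int\iota x=L(x)$ and sends every $q_b$ to a probability density. Restrict $\iota(I+V_\tau)\iota^{-1}$ to $C$, and use (12), Lemma 5 and Lemma 4 as above. ∎

**Proof of (b).** The space $E_0\oplus_pE_0\oplus_pL^p[0,1]$ is linearly isometric to $L^p[0,1]$, so we may work in it. Put

$$K_0=\{x\in E_0:0\le x\le1,\ L(x)=1\},\qquad\iota x=(x+1,x+2,1),\qquad C=\iota(K_0).$$

Since $p\ne2$, the smooth function

$$\omega(s)=\frac{(s+1)^{2-p}-(s+2)^{2-p}}{p-1}$$

has no zero in $[0,1]$. For $x\in K_0$, write $V=V_\tau x$ and $g=V/\omega(x)$. Define $T_\tau(\iota x)=y=(y_1,y_2,y_3)$ by

$$y_1=\big((x+1)^{p-1}+g\big)^{1/(p-1)},\qquad y_2=\big((x+2)^{p-1}-g\big)^{1/(p-1)},$$

where $y_3$ is the positive constant making $\|y\|=\|\iota x\|$.

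Fix $\eta$ small enough, depending only on $p$, that these formulas are well defined and smooth for all values $0\le x\le1$ and $|V|\le\eta$, with $y_3\geq\frac12$. Then $T_\tau$ is Lipschitz by (V1), and it satisfies conditions (i) and (ii) of Lemma 4 by (V2). Moreover, $y=\iota x$ exactly when $V=0$. By (12) and (7), condition (iii) holds with the subspace $\iota(Z)$.

We next verify (1). Put $u_1=y_1-x-1$ and $u_2=y_2-x-2$. Taylor's formula gives

$$|u_1|+|u_2|=O(|V|),\qquad u_1+u_2=V+O(|V|^2),\qquad|y_3-1|=O(\|V\|_\infty),$$

with constants depending only on $p$. On bounded sets of reals,

$$|s+u|^p\le|s|^p+p\,j(s)u+O(|u|^\rho).$$

Hence, for $\tau\in\mathrm{UB}$ and $q=q_{b_\tau}$,

$$\|y-\iota q\|^p\le2\|x-q\|^p+p\langle V,j(x-q)\rangle+M_0\|V\|_\infty^\rho,$$

where $M_0$ depends only on $p$. Take $M=M_0$ in Lemma 5. By (V4), the right side is at most $2\|x-q\|^p=\|\iota x-\iota q\|^p$. So $T_\tau$ is quasi-nonexpansive.

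Finally, a point $z\in C$ equals $\Pi_Cy$ if and only if $\langle z-w,Jy-Jz\rangle\ge0$ for all $w\in C$ [5]. Since $\|y\|=\|\iota x\|$,

$$Jy-J\iota x=\|y\|^{2-p}\,(g,\,-g,\,y_3^{p-1}-1).$$

This functional annihilates every vector $(h,h,0)$, and hence annihilates $C-C$. Thus $\Pi_CT_\tau$ is the identity on $C$, and $T_\tau(\Pi_CT_\tau)^{n-1}=T_\tau$. Lemma 4 completes the proof. ∎

## Appendix E
## Proof of Theorem 4

Identify $\mathcal T$ with its set of arrays in $W=(E^N)^{\mathbb N}$, and write $\mathcal F(T)$ for the common fixed point set of the tuple $T$. Let $l(n,x)$ be the first index with $\|d_{l(n,x)}-x\|<1/n$. Then $T_ix=\lim_nT_id_{l(n,x)}$, so the set $\{(T,x):x\in\mathcal F(T)\}$ is Borel.

The closed ball $B_r$ of radius $r$ about $0$ is compact and metrizable in the weak topology, and its weak and norm Borel sets coincide. Each set $\mathcal F(T)\cap B_r$ is closed and convex, hence weakly compact. By Lemma 3(iv), the set $\{T:\mathcal F(T)\cap B_r\ne\emptyset\}$ is Borel. Thus $T\mapsto\operatorname{dist}(0,\mathcal F(T))$ is Borel.

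The minimum-norm point therefore has Borel graph, and so it is a Borel function of $T$. Extend it by zero to $W$.

Let $\mathcal C$ be the smallest class of functions $W\to E$ which contains the functions of finitely many coordinates and is closed under pointwise sequential limits. It is a vector space. Its members have countable height on $\mathcal T$, because a countable supremum of countable ordinals is countable.

The sets $B$ such that $1_Be\in\mathcal C$ for all $e\in E$ form a monotone class containing the algebra of Borel cylinders. Hence they include all Borel sets, and $\mathcal C$ contains all simple Borel functions. Since $E$ is separable, $\mathcal C$ contains every Borel function $W\to E$. In particular, it contains the minimum-norm common fixed point. ∎
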